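# How far pairwise D-learning can be improved: minimax lower bounds with arbitrary base learners

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-category D-learning compares $K$ treatments two at a time and adds up the fitted contrasts. We determine the best rate of value reduction that this design allows, whatever method is used for each pair. The setting is a balanced trial with $n$ patients, $p$ independent bounded covariates, Gaussian noise, linear treatment effects of fixed sparsity, and margin exponent $\alpha$. The main effect is linear, with norm at most $B$ and at most $q$ nonzero coefficients. We assume $p\ge n^{C}$ and $n/K\ge C(1+B^2)\log p$ for a large constant $C$.

If $q\ge Cn/K$, the minimax value reduction among rules that sum or vote pairwise outputs is of order $\{K(1+B^2)\log p/n\}^{(1+\alpha)/2}$, and LASSO D-learning attains it. The rate is unchanged if the base learners see any fixed number of arms at a time. If also $q\le n/(C\log p)$, pooling all arms removes the factor $1+B^2$. In a submodel with proportional treatment effects, it removes the factor $K$ as well. Both pooled rates are minimax. The lower bound rests on a general comparison theorem for signs of sums of arbitrary functions of boundedly many data blocks.

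**Keywords and phrases:** Precision medicine, multiple treatments, one-versus-one learning, minimax lower bound, threshold tests.

## 1. Introduction

An individual treatment rule (ITR) uses a patient's covariates to choose a treatment. Its quality is measured by its value reduction, the expected outcome lost relative to the optimal rule. Many estimation methods were designed for two treatments, including outcome weighted learning (OWL, [17]), residual weighted learning (RWL, [18]) and modified covariate regression ([16]). A convenient way to handle $K$ treatments is to run a binary method on every pair of arms and combine the results.

Qi and Liu [13] developed this approach in multi-category D-learning. They estimate each pairwise contrast without fitting the main effect, add the contrasts into an *effect measure* for each treatment, and recommend the treatment with the largest measure. They also considered summed and voted versions of OWL and RWL. For a two-arm sample of size $n$ and a main effect of squared norm $O(\log p)$, their LASSO prediction bound has order $\log^2p/n$.

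It is natural to hope that a better binary learner would improve these methods. Every patient contributes to the final decision, so in principle the sum could recover structure shared across arms, such as the main effect. Standard minimax arguments cannot exclude this, because the whole trial does contain the information. Communication bounds do not apply either, since a single real-valued output can encode all the data of a pair.

In this paper, we show that in a high-dimensional sparse linear model no choice of base learner improves the rate. Suppose that $p$ exceeds a large power of $n$, that the sample size condition (3.1) holds, and that the main effect may involve more covariates than a fixed multiple of the arm size. Then LASSO D-learning is rate optimal among all rules that add up outputs computed from boundedly many arms. We also find the unrestricted minimax rate, which can be polynomially smaller when there are many arms. The main tool is a comparison theorem that needs no moment, smoothness or precision condition on the base learners.

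Section 2 reviews related work and defines the rules. Section 3 gives the minimax rates and the comparison theorem. Section 4 discusses limitations, and the Appendix contains the proofs.

## 2. Pairwise learning for individual treatment rules

Consider a randomized trial with $K\ge2$ arms and $N$ independent patients in each, so that $n=KN$. A patient has covariates $\mathbf X=(1,X_1,\dots,X_p)^T$, treatment $A$ and outcome

$$R=\mathbf X^T\gamma+\mathbf X^T\beta_A+W. \tag{2.1}$$

Here $W\sim\mathcal N(0,1)$ is independent of $\mathbf X$, and the law of $\mathbf X$ is the same in all arms. We write $D_k$ for the data of arm $k$. The value of a rule $d$ is $V(d)=\mathbf E[\mathbf X^T\gamma+\mathbf X^T\beta_{d(\mathbf X)}]$. It is maximized by $d_0(x)=\operatorname{argmax}_k x^T\beta_k$.

For arms $k<l$, code the treatments as $A_i=1$ and $A_i=-1$. Up to the scaling of $\lambda$, linear D-learning computes

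$$\hat\beta_{kl}\in\operatorname*{argmin}_{\beta}\ \frac1{2N}\sum_{i\text{ in arms }k,l}\Big(R_i-\frac{A_i}2\mathbf X_i^T\beta\Big)^2+2\lambda\|\beta\|_1 . \tag{2.2}$$

We penalize the intercept along with the other coefficients. With $\hat\beta_{lk}=-\hat\beta_{kl}$, the rule maximizes $\hat f_k(x)=\sum_{l\ne k}x^T\hat\beta_{kl}$. This estimates the effect measure $f_k(x)=\sum_l x^T(\beta_k-\beta_l)$.

### 2.1. Previous related results

Daniely, Sabato and Shalev-Shwartz [6] analyzed all-pairs classifiers built from a given binary hypothesis class. Beygelzimer, Langford and Ravikumar [2] proved lower bounds for tournaments whose comparisons are corrupted by an adversary. Our base learners are unrestricted and may be designed to cooperate. The distributed lower bounds of [4, 15] show that sparse structure can be hard to find from separated data, and our hidden prescriptive variable resembles the hide-and-seek problem of [15]. Those bounds limit the number of bits transmitted and give the machines disjoint data. Neither restriction holds here.

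Sums of functions of a few data blocks are known as functions of low coordinate degree ([5, 9]). That literature compares the mean shift of such a statistic with its standard deviation, which does not control its sign. The closest result on signs is due to Diakonikolas, Kane, Liu and Pittas [7]. They treat polynomials in the observations, with a Gaussian null and a hidden-direction alternative. Their degree may grow and their trade-off is nearly optimal. Our Theorem 3 is quantitatively weaker, but it allows arbitrary functions, sample spaces and distributions.

### 2.2. Rules of bounded order

All functions below are measurable.

**Definition 1.** A real function of $(D_1,\dots,D_K)$ has *order $r$* if it is a finite sum of real functions, each depending on at most $r$ of the $D_k$. A *rule of order $r$* has the form $\hat d(x)=\operatorname{argmax}_k\hat f_k(x)$, where every $\hat f_k(x)$ has order $r$ for each fixed $x$. Ties are broken by an ordering that does not depend on the data. Independent auxiliary randomness is allowed.

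Multi-category D-learning has order 2, whether its pairs are fitted by the LASSO, kernel ridge regression or COSSO. So do the summed and voted one-versus-one versions of any binary method. A base learner may fit its own main effect, and it need not estimate a contrast at all.

### 2.3. Tuning parameter selection

Cross-validation within a pair is part of the base learner. We also allow tuning on the whole trial. A *tuned rule of order $r$* uses all the data, in any way, to select one of at most $n$ rules of order $r$. The selected rule is then applied to every future patient.

For a class $\mathcal C$ of models, define

$$\mathfrak M_r(\mathcal C)=\inf_{\hat d}\sup_{\mathcal C}\mathbf E\,[V(d_0)-V(\hat d)],$$

where the infimum is over tuned rules of order $r$. We write $\mathfrak M(\mathcal C)$ for the infimum over all rules.

### 2.4. Pooled D-learning

For comparison we use main effect adjustment, an idea that appears in [12, 16, 18]. Take the first $\lfloor N/2\rfloor$ patients of every arm, and compute

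$$\hat\gamma\in\operatorname{argmin}\big\{\|g\|_1:\ \text{the average of }(R_i-\mathbf X_i^Tg)^2\text{ over these patients is at most }16\big\}. \tag{2.3}$$

Set $\hat\gamma=0$ if there is no feasible point. *Pooled D-learning* applies multi-category D-learning to the remaining patients, with $R_i$ replaced by $R_i-\mathbf X_i^T\hat\gamma$. Both steps are convex programs.

## 3. Theoretical properties of pairwise learning

### 3.1. Minimax value reduction under linear decision rules

Fix $s\ge2$ and $\alpha\ge0$. Let $\Delta(x)$ be the difference between the two largest of $x^T\beta_1,\dots,x^T\beta_K$. Let $\mathcal P$ consist of the models (2.1) that satisfy the following assumptions.

(i) The $X_j$ are independent, with $\mathbf EX_j=0$, $|X_j|\le1$ and $\mathbf EX_j^2\ge1/3$.

(ii) $\|\gamma\|_0\le q$ and $\|\gamma\|_2\le B$.

(iii) $\|\beta_k\|_0\le s$ and $\|\beta_k\|_1\le2$ for every $k$.

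(iv) $\mathbf P(\Delta(\mathbf X)\le t)\le(4t)^\alpha$ for all $t>0$.

Assumption (i) includes the uniform covariates simulated in [13]. Assumption (iv) is a margin condition of the type used in [14], and it is vacuous when $\alpha=0$.

We also consider a submodel with proportional effects. Fix known numbers with

$$a_1=1,\quad a_2=-1,\quad |a_k|\le\tfrac12\ \ (k\ge3),\quad \sum_ka_k=0,\quad \frac1K\sum_ka_k^2\ge\frac1{12}.$$

For $K\ge4$, one can take $a_3,\dots,a_K$ equally spaced from $-1/2$ to $1/2$. Let $\mathcal P_a\subset\mathcal P$ consist of the models with $\beta_k=a_k\beta$ for some unknown $\beta$.

Throughout, $r\ge2$ is fixed and $C_0$ is a sufficiently large constant depending only on $(r,s,\alpha)$. The constants in $\asymp$ and $\lesssim$ depend on the same quantities. We assume

$$p\ge n^{C_0},\qquad N\ge C_0(1+B^2)\log p. \tag{3.1}$$

**Theorem 1.** *Assume (3.1), and let $\mathcal C$ be $\mathcal P$ or $\mathcal P_a$.*

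*(a) If $q\ge C_0N$, then*

$$\mathfrak M_r(\mathcal C)\asymp\Big(\frac{K(1+B^2)\log p}{n}\Big)^{\frac{1+\alpha}2}.$$

*Multi-category D-learning attains this rate for a suitable $\lambda\asymp(1+B)\sqrt{\log p/N}$.*

*(b) If $q\le N/(C_0\log p)$, then $\mathfrak M_r(\mathcal C)\asymp(K\log p/n)^{(1+\alpha)/2}$. The lower bound in this part holds for every $q$.*

**Theorem 2.** *Assume (3.1). Put $\tau^2=1$ if $q\le n/(C_0\log p)$, and $\tau^2=1+B^2$ if $q\ge n$. In either case,*

$$\mathfrak M(\mathcal P)\asymp\Big(\frac{K\tau^2\log p}{n}\Big)^{\frac{1+\alpha}2},\qquad \mathfrak M(\mathcal P_a)\asymp\Big(\frac{\tau^2\log p}{n}\Big)^{\frac{1+\alpha}2}.$$

*In the first case, pooled D-learning attains the rate on $\mathcal P$.*

Each rate has the form $(F\log p/n)^{(1+\alpha)/2}$, with $F$ as in Table 1.

*Table 1. The factor $F$ under condition (3.1).*

| Sparsity of the main effect | Order $r$, either class | All rules, $\mathcal P$ | All rules, $\mathcal P_a$ |
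|---|---|---|---|
| $q\le N/(C_0\log p)$ | $K$ | $K$ | $1$ |
| $C_0N\le q\le n/(C_0\log p)$ | $K(1+B^2)$ | $K$ | $1$ |
| $q\ge C_0n$ | $K(1+B^2)$ | $K(1+B^2)$ | $1+B^2$ |

**Remark 1.** The middle row requires $K\ge C_0^2\log p$. There the trial determines the main effect well enough to remove it, but no rule of bounded order can use this information. For example, take $K=N=\sqrt n$, $B^2=n^{1/4}$, $q\asymp n^{3/4}$, $p=\lceil n^{C_0}\rceil$ and $\alpha=1$. The three rates in that row are

$$n^{-1/4}\log n,\qquad n^{-1/2}\log n,\qquad n^{-1}\log n.$$

On $\mathcal P_a$, a factor $K$ in sample size is lost even when there is no main effect.

**Remark 2.** At the scale $B^2\asymp\log p$ allowed in [13], Theorem 1(a) gives $(\log^2p/N)^{(1+\alpha)/2}$. Thus the squared logarithm in their prediction bound has a counterpart that no base learner can avoid, although pooling removes one logarithm in the middle row. The improvement of their exponent $(1+\alpha)/(2+\alpha)$ to $(1+\alpha)/2$ is the standard sup-norm argument of [1].

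Our assumptions are not identical to theirs. They bound the largest eigenvalue of the sample Gram matrix, which cannot stay bounded for nondegenerate covariates when $p\gg n$. We use the population condition (i) instead.

**Remark 3.** The lower bounds hold even if the covariate law is known. With equally spaced $a_3,\dots,a_K$, the hard instances for Theorem 1 also satisfy the generalized margin condition of [13] for all pairs of treatments, with a constant independent of $K$.

### 3.2. A comparison theorem for statistics of bounded order

Let $\theta$ have a prior on a finite set. For $k=1,\dots,K$, let $P_{\theta,k}$ and $Q_k$ be probability measures on a measurable space $\Omega_k$. Put $P=\mathbf E_\theta\bigotimes_kP_{\theta,k}$ and $Q=\bigotimes_kQ_k$. Define $\eta_0=0$ and

$$\eta_t=\max_{k_1,\dots,k_t}\mathrm{TV}\Big(\mathbf E_\theta\bigotimes_{i=1}^tP_{\theta,k_i},\ \bigotimes_{i=1}^tQ_{k_i}\Big),$$

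where TV is total variation distance and indices may repeat. Thus $\eta_t$ measures how well an arbitrary test can separate the two hypotheses using $t$ blocks. It is nondecreasing in $t$.

**Theorem 3.** *Let $T_1,\dots,T_m$ be functions of order $r$, for any integers $r\ge0$ and $m\ge1$. Let $E=\bigcap_i\{T_i\vartriangleright_i0\}$, where each $\vartriangleright_i$ is $>$ or $\ge$. Then*

$$|P(E)-Q(E)|\le(8mK)^2\,\eta_{L(r,m)}^{\ \omega(r,m)},$$

*where*

$$L(r,m)=(2^r-1)m+2r,\qquad \omega(r,m)=\prod_{i=0}^{r-1}\frac1{2^im+2}.$$

**Remark 4.** The number $L(r,m)$ does not depend on $K$. The theorem can therefore apply when $P$ and $Q$ are almost mutually singular. Some power of $K$ is necessary. To see this, take $P_{\theta,k}=\mathcal N(\theta,1)$ with $\theta=\pm K^{-1/4}$ equally likely, and $Q_k=\mathcal N(0,1)$. Then $\eta_t=O(K^{-1/2})$ for fixed $t$. However, the probabilities of $\{\sum_kD_k>K^{5/8}\}$ under $P$ and $Q$ tend to $1/2$ and $0$.

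The proof replaces one block at a time, as is customary for threshold functions ([7]). We bound the effect of a replacement by comparing the values of $T_i$ at a few independent copies of that block. All terms not involving the block cancel in these comparisons, so the order drops by one.

## 4. Discussion

In the regime of Theorem 1(a), LASSO D-learning already achieves the best rate available to its design. In the middle row of Table 1, a faster rate requires a step that is not of bounded order, and one pooled regression suffices on $\mathcal P$.

The results have several limitations. The exponent $C_0$ is large and has not been optimized, so the theorems concern rates and do not describe trials of practical size. We do not track the dependence on $s$. We locate the transitions in $q$ only up to a factor of order $\log p$.

Some restriction on how the pairwise outputs are combined is unavoidable, since an arbitrary combination could decode the data from them. It would be interesting to know whether the lower bound survives arbitrary combinations of pairwise outputs that have only a few bits each.

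## 5. Appendix

### Proof of Theorem 3

We first approximate an intersection of threshold sets by one whose thresholds are sample values. This is the device used to learn rectangles in [3]. Afterwards we express a squared discrepancy through ordering probabilities, in the spirit of Lehmann's two-sample statistic [10].

**Lemma 1.** *Let $\mu_0,\mu_1$ be probability measures, let $g_1,\dots,g_m$ be real functions, and put $O=\bigcap_i\{g_i\vartriangleright_i0\}$. Draw $Y_1,\dots,Y_m$ independently from $\bar\mu=(\mu_0+\mu_1)/2$, and put $O_Y=\bigcap_i\{y:g_i(y)\ge g_i(Y_i)\}$. Then*

$$|\mu_1(O)-\mu_0(O)|\le4m\,\big(\mathbf E_Y[\mu_1(O_Y)-\mu_0(O_Y)]^2\big)^{1/(m+2)}.$$

*Proof.* Let $\delta$ be the left side, which we may assume is positive. Put $\epsilon=\delta/(4m)$ and $O_i=\{g_i\vartriangleright_i0\}$. Then $\bar\mu(O_i)\ge\delta/2\ge\epsilon$. Define

$$G_i=\big\{z\in O_i:\ \bar\mu\{y\in O_i:g_i(y)<g_i(z)\}\le\epsilon\big\}.$$

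A real random variable $U$ with distribution function $F$ satisfies $\mathbf P(F(U-)\le v)\ge v$ for $v\in[0,1]$. Applying this to $g_i$ under $\bar\mu(\cdot\mid O_i)$ gives $\bar\mu(G_i)\ge\epsilon$.

With probability at least $\epsilon^m$, therefore, $Y_i\in G_i$ for every $i$. On this event $O_Y\subset O$ and $\bar\mu(O\setminus O_Y)\le\delta/4$. Both $\mu_0$ and $\mu_1$ then give $O\setminus O_Y$ mass at most $\delta/2$, so $|\mu_1(O_Y)-\mu_0(O_Y)|\ge\delta/2$. The expectation in the lemma is thus at least $\epsilon^m\delta^2/4\ge\epsilon^{m+2}$. □

We prove a stronger form of the theorem that allows extra blocks. Let $Z$ be a list of at most $t$ additional blocks with fixed arm indices. Under $P$, all blocks in $Z$ and $D=(D_1,\dots,D_K)$ are independent given $\theta$, with their respective laws $P_{\theta,k}$. Under $Q$, they are independent with laws $Q_k$.

Let $e(r,m,t)$ be the supremum of $|P(E)-Q(E)|$ over all such lists and all events $E=\bigcap_{i\le m}\{T_i(Z,D)\vartriangleright_i0\}$ in which $T_i(z,\cdot)$ has order $r$ for every $z$. When $r=0$, the event depends only on $Z$, so $e(0,m,t)\le\eta_t$. We claim that for $r\ge1$,

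$$e(r,m,t)\le\eta_t+4mK\,\{4\,e(r-1,2m,t+m+2)\}^{1/(m+2)}. \tag{5.1}$$

Let $H_k$ be the law in which $Z,D_1,\dots,D_k$ are generated as under $P$, while $D_{k+1},\dots,D_K$ are generated independently as under $Q$. Then $H_K=P$ and $|H_0(E)-Q(E)|\le\eta_t$.

To compare $H_k$ with $H_{k-1}$, condition on $(\theta,Z,D_{-k})$, where $D_{-k}$ omits block $k$. Apply Lemma 1 with $\mu_1=P_{\theta,k}$, $\mu_0=Q_k$, and $g_i(y)$ equal to $T_i(Z,D)$ with $D_k$ replaced by $y$. Jensen's inequality gives

$$|H_k(E)-H_{k-1}(E)|\le4m\,\Gamma^{1/(m+2)},\qquad \Gamma=\mathbf E[\mu_1(O_Y)-\mu_0(O_Y)]^2.$$

Expanding the square,

$$\Gamma=\sum_{j,j'\in\{0,1\}}(-1)^{j+j'}\,\mathbf P_{jj'}(y\in O_Y,\ y'\in O_Y), \tag{5.2}$$

where $y\sim\mu_j$ and $y'\sim\mu_{j'}$ are further conditionally independent draws.

Consider one of these four probabilities. Condition on the fair coins that decide whether each $Y_i$ comes from $\mu_0$ or $\mu_1$. Condition also on all draws from $\mu_0$ and on $D_{k+1},\dots,D_K$. This does not change the law of $\theta$. The remaining variables are $D_1,\dots,D_{k-1}$ and at most $t+m+2$ extra blocks, namely $Z$ and the draws from $\mu_1$. They are independent given $\theta$, with the laws prescribed by $P$.

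The event in (5.2) consists of the $2m$ inequalities

$$g_i(y)-g_i(Y_i)\ge0,\qquad g_i(y')-g_i(Y_i)\ge0,\qquad i\le m.$$

In each difference, the terms of $T_i$ that do not involve block $k$ cancel. Every surviving term involves at most $r-1$ of $D_1,\dots,D_{k-1}$. Replacing all remaining laws by their $Q$ counterparts therefore changes the probability by at most $e(r-1,2m,t+m+2)$.

After this replacement the four probabilities in (5.2) are equal, so their signed sum vanishes. Hence $\Gamma\le4e(r-1,2m,t+m+2)$. Summing over $k$ proves (5.1).

We now show by induction on $r$ that

$$e(r,m,t)\le(8mK)^2\,\eta_{t+L(r,m)}^{\ \omega(r,m)}.$$

The case $r=0$ was noted above. For $r\ge1$, we have $L(r,m)=m+2+L(r-1,2m)$ and $\omega(r,m)=\omega(r-1,2m)/(m+2)$. Since $m+2\ge3$ and $\eta_t\le\eta_{t+L(r,m)}\le1$, inequality (5.1) gives

$$e(r,m,t)\le\{1+4mK(32mK)^{2/3}\}\,\eta_{t+L(r,m)}^{\ \omega(r,m)}.$$

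The factor in braces is at most $64m^2K^2$. Taking $t=0$ proves the theorem. □

### The hard instances

Put $L=L(r,2)$. The construction uses an amplitude $B_0\in\{0,B\}$ and integers $N\le\nu\le u\le Ln$. It also uses loadings with $a_1=1$, $a_2=-1$ and $|a_k|\le1/2$ for $k\ge3$. Set

$$h^2=\frac{(1+B_0^2)\log p}{32\nu},\qquad b=\frac{B_0}{\sqrt u},\qquad w=\frac{h^\alpha}2.$$

By (3.1), with $C_0$ large, we have $h\le1/2$, $b^2\le1/\log p$ and $u\le p^{1/12}$. We may also assume that $p$ exceeds any given absolute constant.

Choose disjoint subsets $I,I_1,\dots,I_u$ of $\{2,\dots,p\}$, with $|I|\ge p/4$ and $|I_1|=\dots=|I_u|=M\ge p/(4u)$. Let $X_1$ equal $0$ with probability $w$ and be a fair sign otherwise. Let all other covariates be fair signs.

The parameter is $\theta=(S,J)$. The set $S$ contains one independent uniform element from each $I_i$, and $J\in I$ is independent of $S$. With $\mathbf e_j$ the coordinate vector of $X_j$, put

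$$\gamma=b\sum_{j\in S}\mathbf e_j,\qquad \beta_k=a_k(\mathbf e_1+h\mathbf e_J). \tag{5.3}$$

Assumptions (i) and (iii) hold, and (ii) holds if $B_0=0$ or $u\le q$. For (iv), note that $\Delta(\mathbf X)\ge|X_1+hX_J|/2$. The right side equals $h/2$ with probability $w$ and is otherwise at least $1/4$. Hence

$$\mathbf P(|X_1+hX_J|\le2t)\le(4t)^\alpha\quad\text{for all }t>0,$$

which gives (iv). It also proves the margin claim in Remark 3, because there $|f_k-f_l|=K|a_k-a_l|\,|X_1+hX_J|\ge|X_1+hX_J|$.

Let $\varepsilon_0,\dots,\varepsilon_u$ be fair signs, independent of each other and of $(\mathbf X,W)$. Put $\Xi=b(\varepsilon_1+\dots+\varepsilon_u)+W$, and let $v$ be its density. Under the reference law $Q$, a patient in arm $k$ has outcome

$$R=a_kX_1+a_kh\varepsilon_0+\Xi.$$

Write $\mathsf H^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ for squared Hellinger distance.

**Lemma 2.** *For all real $t$, $\ \mathsf H^2(\Xi,\Xi+t)\le2t^2/(1+B_0^2)+5/u$.*

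*Proof.* Data processing gives $\mathsf H^2(\Xi,\Xi+t)\le\mathsf H^2(W,W+t)\le t^2/4$. This suffices if $B_0\le1$. Suppose that $B_0>1$ and, by symmetry, that $t\ge0$. Put $z=\lfloor t/(2b)\rfloor$.

By Poisson summation, the residue modulo $2b$ of any unit-variance normal variable is within total variation distance

$$\sum_{j\ge1}e^{-\pi^2j^2/(2b^2)}\le2p^{-4}$$

of the uniform law. We can therefore couple $W$ and $W'\sim\mathcal N(t,1)$ so that their residues agree with probability at least $1-4p^{-4}$.

Given its residue, $W'$ has a discrete Gaussian law. This law is stochastically increasing in $t$, by monotonicity of the likelihood ratio. Increasing $t$ by $2b$ translates it by $2b$. When the residues agree, the quantile coupling thus gives $W'-W\in\{2bz,\,2b(z+1)\}$.

Let $\pi_i$ be the $\mathrm{Bin}(u,1/2)$ probabilities. The squared Hellinger distance between this law and its unit translate is at most

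$$\sum_i\frac{(\pi_i-\pi_{i-1})^2}{\pi_i+\pi_{i-1}}=2\,\mathbf E\Big(\frac{u+1-2\,\mathrm{Bin}(u+1,1/2)}{u+1}\Big)^2=\frac2{u+1}.$$

The triangle inequality for $\mathsf H$, joint convexity of $\mathsf H^2$ and the bound $\mathsf H^2\le2$ now give

$$\mathsf H^2(\Xi,\Xi+t)\le8p^{-4}+\frac{2(z+1)^2}u\le\frac{t^2}{B_0^2}+\frac5u.$$

Since $B_0>1$, the lemma follows. □

**Lemma 3.** *Let $J$ be uniform on any $I'\subset I$ with $|I'|\ge p/16$. Consider at most $u$ patients with fixed arms, of whom at most $\nu$ are in arms with $a_k\ne0$. Their joint law under (5.3), averaged over $\theta$, is within total variation distance $p^{-1/4}$ of their law under $Q$.*

*Proof.* We apply the second moment method twice; see [8] for its use in sparse regression.

*Step 1: hiding the main effect.* Fix $J$. Let $Q^J$ be the law under which $y=R-a_k(X_1+hX_J)$ has density $v$ and is independent of $\mathbf X$. The likelihood ratio of one patient under (5.3) relative to $Q^J$ is

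$$\ell_S=\phi\Big(y-b\sum_{j\in S}X_j\Big)\Big/v(y),$$

where $\phi$ is the standard normal density.

For two sets $S,S'$, put $T=S\cap S'$ and $t=|T|$. Write $\chi^2(U;U')$ for the chi-square divergence of a joint law from the product of its marginals. Integrating out the covariates outside $T$, and then using data processing, gives

$$\mathbf E_{Q^J}\ell_S\ell_{S'}=1+\chi^2\Big(X_T;\ b\sum_{j\in S}X_j+W\Big)\le1+\chi^2\Big(X_T;\ \sum_{j\in S}X_j\Big).$$

Counting the positive signs in $T$ and in $S\setminus T$ shows that the last expression equals

$$\sum_{j=0}^{u-t}2^{-(u-t)}\binom{u-t}j\sum_{i=0}^t\frac{\binom ti\binom{u-t}j}{\binom u{i+j}}.$$

Substitute $\binom ul^{-1}=(u+1)\int_0^1x^l(1-x)^{u-l}dx$. By the binomial theorem, the inner sum becomes

$$(u+1)\binom{u-t}j\int_0^1x^j(1-x)^{u-t-j}dx=\frac{u+1}{u+1-t}.$$

The logarithm of this ratio is convex in $t\in[0,u]$. Comparing with the endpoints gives $1\le\mathbf E_{Q^J}\ell_S\ell_{S'}\le(u+1)^{t/u}$.

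For independent $S$ and $S'$, we have $t\sim\mathrm{Bin}(u,1/M)$. For at most $u$ patients, the chi-square divergence of the mixture over $S$ from $Q^J$ is therefore at most

$$\mathbf E(u+1)^t-1=(1+u/M)^u-1\le e^{4u^3/p}-1\le p^{-1/2}.$$

*Step 2: hiding the prescriptive variable.* Now put $y=R-a_kX_1$ and $v_\pm(y)=v(y\mp a_kh)$. The likelihood ratio of one patient under $Q^J$ relative to $Q$ is $1+X_J\psi(y)$, where $\psi=(v_+-v_-)/(v_++v_-)$.

Under $Q$, $y$ is independent of $\mathbf X$. Ratios for distinct $J$ thus have inner product 1. Moreover, Lemma 2 gives

$$\mathbf E_Q\psi^2=\int\frac{(v_+-v_-)^2}{2(v_++v_-)}\le\mathsf H^2(\Xi,\Xi+2a_kh)\le\frac{8h^2}{1+B_0^2}+\frac5u,$$

and $\psi=0$ when $a_k=0$. The chi-square divergence of the mixture of the $Q^J$ from $Q$ is consequently at most

$$\frac1{|I'|}\exp\Big(\frac{8\nu h^2}{1+B_0^2}+\frac{5\nu}u\Big)\le16e^5p^{-3/4}\le p^{-1/2}.$$

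Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, each step contributes at most $p^{-1/4}/2$. Averaging Step 1 over $J$ and using the triangle inequality completes the proof. □

### Proof of the lower bounds in Theorems 1 and 2

For Theorem 1, use the loadings that define $\mathcal P_a$, and take $u=\nu=LN$. Take $B_0=B$ in part (a), with $C_0\ge L$, and $B_0=0$ in part (b). All models (5.3) then belong to $\mathcal P_a$. Let $J$ be uniform on $I$, and condition on the auxiliary randomness of the rule.

Consider one candidate rule $\hat d$ of order $r$. Put $\sigma(x)=1$ if it ranks treatment 1 above treatment 2 at $x$, after breaking ties, and $\sigma(x)=-1$ otherwise. Let $\mathbf E_x$ denote integration over a new patient's covariates conditional on $X_1=0$, and define

$$U=\mathbf E_x[x_J\sigma(x)].$$

When $x_1=0$, treatment 1 is optimal if $x_J=1$, and treatment 2 is optimal if $x_J=-1$. If $\sigma(x)\ne x_J$, the optimal treatment is not ranked first, and the rule loses at least $h/2$. Hence

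$$V(d_0)-V(\hat d)\ge\frac{wh}4(1-U). \tag{5.4}$$

We bound $\mathbf EU^2=\mathbf E_x\mathbf E_{x'}\mathbf E[x_Jx'_J\sigma(x)\sigma(x')]$, where the inner expectation is over $\theta$ and the data. Fix $x,x'$, and put

$$I_\pm=\{j\in I:x_jx'_j=\pm1\},\qquad\zeta=\frac{|I_+|-|I_-|}{|I|}.$$

Suppose first that $|\zeta|\le1/2$, so that $|I_\pm|\ge p/16$. Conditional on $J\in I_+$, or on $J\in I_-$, Lemma 3 gives $\eta_L\le p^{-1/4}$, with the same reference law $Q$.

Each of the four possible values of $(\sigma(x),\sigma(x'))$ is specified by two inequalities of order $r$. By Theorem 3, both conditional means of $\sigma(x)\sigma(x')$ are within $4\epsilon$ of its mean under $Q$, where

$$\epsilon=(16K)^2p^{-\omega(r,2)/4}.$$

These two means enter the inner expectation with weights $(1+\zeta)/2$ and $-(1-\zeta)/2$. The inner expectation is therefore at most $|\zeta|+4\epsilon$. If instead $|\zeta|>1/2$, it is at most $1\le2|\zeta|$.

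Since $\mathbf E_x\mathbf E_{x'}\zeta^2=1/|I|\le4/p$, we obtain

$$\mathbf EU^2\le4p^{-1/2}+4\epsilon\le\frac1{4n}.$$

The last inequality uses $K\le n$ and $p\ge n^{C_0}$.

Over at most $n$ candidates, it follows that $\mathbf E\max|U|\le(\sum\mathbf EU^2)^{1/2}\le1/2$. By (5.4), every tuned rule has Bayes value reduction at least $wh/8=h^{1+\alpha}/16$. Substituting the value of $h$ proves the lower bounds in Theorem 1.

For Theorem 2, take $u=n$. Take $B_0=B$ if $q\ge n$, and $B_0=0$ otherwise. For $\mathcal P_a$, use its loadings and $\nu=n$. For $\mathcal P$, use $a_k=0$ for $k\ge3$ and $\nu=2N$.

Given an arbitrary rule, put $\sigma(x)=1$ if $\hat d(x)=1$, and $\sigma(x)=-1$ otherwise. Inequality (5.4) still holds. Lemma 3 now applies to the entire trial, so the preceding calculation is valid with $\epsilon=p^{-1/4}$, without Theorem 3. The Bayes value reduction is again at least $h^{1+\alpha}/16$. □

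### Proof of the upper bounds in Theorems 1 and 2

These bounds use standard sparse regression arguments. Put $\kappa=4+\alpha$. In the next two lemmas, $C$ is a sufficiently large constant depending only on $(s,\alpha)$.

**Lemma 4.** *Suppose that*

$$R_i=c_i\mathbf X_i^T\vartheta+\mathbf X_i^Tg+W_i,\qquad i=1,\dots,\ell,$$

*where the $(\mathbf X_i,W_i)$ are independent copies of $(\mathbf X,W)$ and (i) holds. Let the $c_i\in[-1,1]$ be deterministic, with $\sum c_i=0$ and $\ell^{-1}\sum c_i^2\ge1/12$. Assume $\|\vartheta\|_0\le2s$, $\|g\|_2\le G$ and $\ell\ge C\log p$. Put $\lambda=C(1+G)\sqrt{\log p/\ell}$. With probability at least $1-p^{-\kappa}$, every minimizer $\hat\vartheta$ of*

$$\ell^{-1}\sum_i(R_i-c_i\mathbf X_i^T\beta)^2+2\lambda\|\beta\|_1$$

*satisfies $\|\hat\vartheta-\vartheta\|_1\le6912s\lambda$.*

*Proof.* The vector $\xi=\ell^{-1}\sum c_i\mathbf X_i(\mathbf X_i^Tg+W_i)$ has mean zero, because $\sum c_i=0$. By (i), each coordinate is an average of independent variables with sub-Gaussian norm $O(1+G)$. The matrix $\hat\Sigma=\ell^{-1}\sum c_i^2\mathbf X_i\mathbf X_i^T$ has a diagonal expectation, with diagonal entries at least $1/36$.

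Hoeffding's inequality and a union bound show that, with the stated probability,

$$\|\xi\|_\infty\le\lambda/2,\qquad\max_{j,j'}|\hat\Sigma_{jj'}-\mathbf E\hat\Sigma_{jj'}|\le\frac1{2304s}.$$

Let $z=\hat\vartheta-\vartheta$, and let $T$ be the support of $\vartheta$. Optimality of $\hat\vartheta$ gives

$$z^T\hat\Sigma z\le3\lambda\|z_T\|_1-\lambda\|z_{T^c}\|_1.$$

Thus $\|z\|_1\le4\|z_T\|_1$, and so $\|z\|_1^2\le32s\|z\|_2^2$. Consequently,

$$3\lambda\|z\|_1\ge z^T\hat\Sigma z\ge\frac{\|z\|_2^2}{36}-\frac{\|z\|_1^2}{2304s}\ge\frac{\|z\|_1^2}{2304s}.\qquad\square$$

**Lemma 5.** *Under (i)–(iii), compute (2.3) from $\ell\ge C(q+1)\log p$ patients with fixed arms. Then $\|\hat\gamma-\gamma\|_2\le16$ with probability at least $1-p^{-\kappa}$.*

*Proof.* We have $|\mathbf X^T\beta_k|\le2$, and $\sum W_i^2\le4\ell$ with probability at least $1-e^{-\ell/2}$. On this event $\gamma$ is feasible. If $\mathbb X$ is the design matrix, $z=\hat\gamma-\gamma$ then satisfies

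$$\|\mathbb Xz\|_2\le8\sqrt\ell,\qquad\|z\|_1\le2\sqrt q\,\|z\|_2.$$

We use the matrix deviation inequality of [11]. Let $\mathbb A$ have $\ell$ independent isotropic rows with bounded sub-Gaussian norm. Let $T$ be a subset of the unit ball with Gaussian width $\mathrm w(T)$. With probability at least $1-2e^{-t^2}$,

$$\sup_{y\in T}\big|\|\mathbb Ay\|_2-\sqrt\ell\,\|y\|_2\big|\lesssim\mathrm w(T)+t.$$

The matrix $\Sigma=\mathbf E\mathbf X\mathbf X^T$ is diagonal, with diagonal entries in $[1/3,1]$. Apply the inequality with $\mathbb A=\mathbb X\Sigma^{-1/2}$, $t^2=(\kappa+2)\log p$ and

$$T=\Sigma^{1/2}\{y:\|y\|_2\le1,\ \|y\|_1\le2\sqrt q\}.$$

Here $\mathrm w(T)\lesssim\sqrt{q\log p}$. Since $1/\sqrt3>1/2$, for $C$ large we get $\|\mathbb Xz\|_2\ge\sqrt\ell\,\|z\|_2/2$. Hence $\|z\|_2\le16$. □

We next convert estimation error into value reduction. Suppose that a rule's scores, after a common positive rescaling, are uniformly within $\delta$ of $x^T\beta_k$ plus a function of $x$ alone. The chosen treatment then loses at most $2\delta$, and it loses nothing when $\Delta(x)>2\delta$. By (iv),

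$$V(d_0)-V(\hat d)\le2\delta(8\delta)^\alpha. \tag{5.5}$$

For D-learning, the scores $\hat f_k/K$ have this property with $\delta=\max_{k,l}\|\hat\beta_{kl}-(\beta_k-\beta_l)\|_1$.

In each application below, the exceptional events have total probability at most $2K^2p^{-\kappa}\le n^{-1-\alpha}$. The value reduction never exceeds 4, so these events do not affect the rates.

*Theorem 1(a).* Program (2.2) is the estimator in Lemma 4 with

$$c_i=A_i/2,\quad\vartheta=\beta_k-\beta_l,\quad g=\gamma+(\beta_k+\beta_l)/2,\quad G=B+2,\quad\ell=2N.$$

Hence $\delta\lesssim(1+B)\sqrt{\log p/N}$, and (5.5) gives the rate. This argument holds for every $q$, so it also covers $\mathcal P$ in the case $q\ge n$ of Theorem 2.

*Theorem 1(b).* For each pair, compute (2.3) from the first halves of those two arms only. Apply D-learning to the residuals in their second halves. The resulting rule has order 2. Condition on the first halves. By Lemma 5, Lemma 4 applies with $g=\gamma-\hat\gamma+(\beta_k+\beta_l)/2$ and $G=18$. Thus $\delta\lesssim\sqrt{\log p/N}$.

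*Theorem 2 on $\mathcal P$, with $q\le n/(C_0\log p)$.* Pooled D-learning computes $\hat\gamma$ from at least $n/3$ patients, so Lemma 5 applies. The same conditioning gives $\delta\lesssim\sqrt{\log p/N}$.

*Theorem 2 on $\mathcal P_a$.* Apply Lemma 4 across all arms, with $c_i=a_{A_i}$ and $\vartheta=\beta$, and use the scores $a_kx^T\hat\vartheta$. If $q\ge n$, use all patients and $G=B$. If $q\le n/(C_0\log p)$, use the second halves after subtracting the pooled fit, with $G=16$. In both cases $\delta\lesssim\tau\sqrt{\log p/n}$, and (5.5) completes the proof. □
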